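\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Densities and exact estimates for Wick SPDEs]{Densities and exact estimates for non-diagonalizable SPDEs with multiplicative fractional Wick noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider bilinear evolution equations driven, in the Wick sense, by one fractional Brownian motion with Hurst parameter $H\neq1/2$. The noise operator has an orthonormal eigenbasis with finite multiplicities. The drift is the sum of a parabolic part commuting with the noise and an arbitrary $\ell^1$-bounded coupling. We prove that finitely many Fourier coefficients at finitely many times have a density, jointly with the values of the noise at those times, if and only if a linear rank condition holds. The statement is false for $H=1/2$, where nonlinear identities such as Liouville's formula occur. As a consequence, we determine when such observations give the exact value of $H$ and, if the spectrum of the noise operator is simple, of a drift parameter.

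\medskip
\noindent{\bf AMS 2020:} Primary 60H15; Secondary 60G22, 60H07, 62M09

\smallskip
\noindent{\bf Keywords:} Wick integral, fractional Brownian motion, existence of densities, exact estimates, singular models
\end{abstract}
\maketitle

\section{Introduction}

An evolution equation driven by a single noise has many more observable coordinates than sources of randomness. Sometimes the noise can be eliminated between a few coordinates, and an unknown parameter is then recovered without error. Cialenco and Lototsky \cite{CL} found such \emph{closed-form exact estimates} for It\^o equations. Cialenco \cite{C} extended them to
\begin{equation}\label{eq:main}
du(t)=\cA u(t)\,dt+\cM u(t)\,dW^H(t),\qquad \cA=\cA_0+\theta\cA_1,
\end{equation}
where $W^H$ is a fractional Brownian motion and the integral is taken in the Wick sense. If the three operators share their eigenfunctions, the Fourier coefficients of $u$ are geometric fractional Brownian motions. Two or three of them, observed at times $0$ and $T$, then typically determine $\theta$, $H$, or both. See \cite{Csurvey} for the place of these results in statistical inference for SPDEs.

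What is left of these estimates when $\cM$ keeps its eigenfunctions but $\cA$ does not share them? An exact estimate rests on an almost sure relation between the observations, so this is a question about existence of densities. For It\^o and pathwise equations such questions are answered by H\"ormander's bracket condition. See Ocone \cite{O} and Gerasimovi\v{c}s and Hairer \cite{GH} for SPDEs with Wiener noise, and Baudoin and Hairer \cite{BH}, Cass and Friz \cite{CF}, and de Nascimento and Ohashi \cite{NO} for fractional noise. In those settings nonlinear relations are common. For instance, Liouville's formula gives the determinant of the fundamental matrix of every linear system, and this produces exact estimates for fully coupled systems (Example~1 below).

For $H\ne1/2$ the Wick equation has no flow property \cite{MS}, and these theorems do not apply. The explicit solutions in \cite{DMP,MS} assume that the drift and the noise commute. We know of no counterpart of H\"ormander's condition for \eqref{eq:main} with non-commuting operators.

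This paper gives a necessary and sufficient condition. We assume that $\cM$ has an orthonormal eigenbasis with finite multiplicities, that the part of $\cA$ commuting with $\cM$ is parabolic, and that the rest of $\cA$ is bounded in an $\ell^1$ sense; see \eqref{eq:A}. For every $H\neq1/2$, \emph{the only obstructions to a density are linear}. Finitely many Fourier coefficients at times $t_1,\dots,t_p$ have a density jointly with $W^H(t_1),\dots,W^H(t_p)$, unless a nontrivial linear combination of them is a function of these $p$ values (Theorem~\ref{th:density}). If the eigenvalues of $\cM$ form a monotone sequence, this holds for all $\ell^1$-bounded linear measurements. In particular, the fundamental matrix of an $n\times n$ system, $n\ge2$, that is irreducible over $\C$ and has a symmetric noise matrix, has a density in all $n^2$ dimensions even when $W^H(t)$ is given. Thus Liouville's formula has no Wick analogue.

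The reason is as follows. The solution is an integral over paths that jump between the eigenvalues of $\cM$. The Wick correction ties any two jumps of one path by a factor $\exp(c|s-s'|^{2H})$ with $c\neq0$. In a product of several solutions, these factors record which jumps came from the same path, and so they prevent cancellations. For $H=1/2$ the factor splits as $e^{cs}e^{-cs'}$ when $s>s'$, and the record is lost.

Section~\ref{sec:prelim} constructs the solution and contains three lemmas. The density criterion is proved in Section~\ref{sec:density}. In Section~\ref{sec:exact} we find when finitely many Fourier coefficients give an exact estimate of $H$ and, for simple spectrum, of $\theta$. In each case treated there, an exact estimate can exist only if one of the form found in \cite{C} does. Section~\ref{sec:examples} treats non-diagonalizable versions of the two examples of \cite{C}.

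\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and its solution}
Let $\mathbf H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Suppose that $\mathbf H$ is the orthogonal sum of finite-dimensional spaces $E_\mu$, where $\mu$ runs over a finite or countable set $\Sigma\subset\R$, and that $\cM=\mu I$ on $E_\mu$. Write $x_\mu$ for the component of $x$ in $E_\mu$, and put
\[
\X=\Big\{x\in\mathbf H:\ \|x\|_\X:=\sum_\mu|x_\mu|<\infty\Big\}.
\]
The operator $\cA$ is given by its blocks $A_{\mu\lambda}:E_\lambda\to E_\mu$, and $D_\mu:=A_{\mu\mu}$. Throughout the paper $u(0)\in\X$ is deterministic, and there is $C>0$ such that
\begin{equation}\label{eq:A}
2(D_\lambda x,x)+\lambda^2|x|^2\le C|x|^2,\qquad
\sum_{\mu:\,\mu\neq\lambda}\|A_{\mu\lambda}\|\le C
\end{equation}
for all $\lambda\in\Sigma$ and $x\in E_\lambda$. For diagonalizable equations, \eqref{eq:A} follows from the parabolicity condition of \cite{C}. In finite dimensions it always holds.

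Let $W=W^H$ be a continuous centered Gaussian process on $[0,\infty)$ with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$, $H\in(0,1)$. For a centered Gaussian variable $\zeta$ put $\cE(\zeta)=\exp(\zeta-\frac12\E\zeta^2)$. For $g\in C_c^\infty(0,\infty)$ put
\[
W(g)=-\int W(r)g'(r)\,dr,\qquad R_g(t)=\E\, W(t)W(g).
\]
The function $R_g$ is smooth, since up to an additive constant it is the convolution of $g'$ with $\frac12|\cdot|^{2H}$. We use the $S$-transform formulation of the Wick integral \cite{B}.

\begin{definition}
An $\X$-valued process $u$, measurable with respect to $W$, is a solution of \eqref{eq:main} if, for every $g\in C_c^\infty(0,\infty)$, the function $\E\,\|u(t)\|_\X\cE(W(g))$ is locally bounded and $y(t)=\E\, u(t)\cE(W(g))$ satisfies
\begin{equation}\label{eq:S}
y_\mu(t)=u_\mu(0)+\int_0^t\Big(\sum_\lambda A_{\mu\lambda}y_\lambda(s)+\mu R_g'(s)y_\mu(s)\Big)ds,\qquad\mu\in\Sigma.
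\end{equation}
\end{definition}

A \emph{configuration} is a finite set $S=\{(s_1,\gamma_1),\dots,(s_n,\gamma_n)\}$, where $0<s_1<\dots<s_n$ and each $\gamma_i$ is a nonzero difference of two elements of $\Sigma$. Let $dS$ be Lebesgue measure in the times and counting measure in $n$ and the $\gamma_i$; the empty configuration has mass one. Put $\ip Sw=\sum_i\gamma_iw(s_i)$.

Given $\mu\in\Sigma$, define $m_n=\mu$, $m_{i-1}=m_i+\gamma_i$, and
\[
c_\mu(t,S)=e^{(t-s_n)D_{m_n}}A_{m_nm_{n-1}}e^{(s_n-s_{n-1})D_{m_{n-1}}}\cdots A_{m_1m_0}e^{s_1D_{m_0}}u_{m_0}(0).
\]
We set $c_\mu(t,S)=0$ if $s_n\ge t$ or some $m_i\notin\Sigma$, and $c_\mu(t,\emptyset)=e^{tD_\mu}u_\mu(0)$. The next formula is a discrete version of the Feynman--Kac formula with Wick exponentials \cite{HNS}.

\begin{proposition}\label{pr:solution}
For every $H\in(0,1)$, equation \eqref{eq:main} has a solution, unique up to modification, and
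\begin{equation}\label{eq:solution}
u_\mu(t)=\int c_\mu(t,S)\,\cE\big(\mu W(t)+\ip SW\big)\,dS .
\end{equation}
Moreover, $\sum_\mu\int|c_\mu(t,S)|\,dS<\infty$.
\end{proposition}

\begin{proof}
Let $f=m_i$ on $(s_i,s_{i+1}]$, where $s_0=0$ and $s_{n+1}=t$. Then $\mu W(t)+\ip SW=\int_0^tf\,dW$, and
\[
\E\,\cE\Big(\int_0^tf\,dW\Big)\cE(W(g))=\exp\int_0^tfR_g'\,ds.
\]
By \eqref{eq:A}, $\|e^{rD_\mu}\|\le e^{(C-\mu^2)r/2}$ for $r\geq0$. Since $fR_g'-f^2/2\le (R_g')^2/2$, summation over $m_n,\dots,m_0$ in this order gives
\[
\sum_\mu\int|c_\mu(t,S)|\,e^{\int_0^tfR_g'ds}\,dS
\le \|u(0)\|_\X\, e^{\frac12\int_0^t(C+(R_g')^2)ds}\sum_{n\ge0}\frac{(Ct)^n}{n!}.
\]
Taking $g=0$ shows that \eqref{eq:solution} converges absolutely in $\X$ almost surely. For general $g$ we get the required local bound.

The diagonal part of \eqref{eq:S} has propagators $\exp\big((t-s)D_\mu+\mu(R_g(t)-R_g(s))\big)$. By the same inequality they are bounded uniformly in $\mu$ on bounded time intervals. The off-diagonal part is bounded on $\X$. By variation of constants and Gronwall's inequality, \eqref{eq:S} has a unique locally bounded solution, given by its iteration series. That series is $\E\,u(t)\cE(W(g))$ for $u$ as in \eqref{eq:solution}. Finally, these expectations determine $u(t)$, by uniqueness of Laplace transforms and because the variables $W(g)$ generate the $\sigma$-algebra of $W$.
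\end{proof}

For $\mu\neq\lambda$ put $A^{(0)}_{\mu\lambda}=A_{\mu\lambda}$ and $A^{(k+1)}_{\mu\lambda}=A^{(k)}_{\mu\lambda}D_\lambda-D_\mu A^{(k)}_{\mu\lambda}$.

\begin{definition}\label{def:V}
The space $V_\mu\subset E_\mu$ is the linear span of the vectors
\[
A^{(k_n)}_{m_nm_{n-1}}\cdots A^{(k_1)}_{m_1m_0}u_{m_0}(0),
\]
where $n\ge1$, $k_i\ge0$, $m_i\in\Sigma$, $m_i\ne m_{i-1}$ and $m_n=\mu$.
\end{definition}

These spaces depend neither on $H$ nor on time. Note that
\[
e^{-sD_\mu}A_{\mu\lambda}e^{sD_\lambda}=\sum_{k\geq0} \frac{s^k}{k!}A^{(k)}_{\mu\lambda}.
\]
Hence, for $s_n<t$, the vector $e^{-tD_\mu}c_\mu(t,S)$ is the restriction of an entire function of $(s_1,\dots,s_n)$, whose derivatives at zero are the vectors in Definition~\ref{def:V}. It follows that for every nonempty open interval $I\subset(0,t)$,
\begin{equation}\label{eq:span}
\operatorname{span}\{c_\mu(t,S):\ S\neq\emptyset,\ \text{all times of $S$ lie in }I\}=e^{tD_\mu}V_\mu .
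\end{equation}

\subsection{Exponential functionals of fractional Brownian motion}
Fix times $0<t_1<\dots<t_p$, and discard the null set of configurations containing one of them. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\R^p$. We consider pairs $\sigma=(S,q)$, where $q$ belongs to the countable subgroup of $\R^p$ generated by the vectors $\mu\mathbf e_j$, $\mu\in\Sigma$. The measure $d\sigma$ is the product of $dS$ and counting measure.

Since $\gamma_i\ne0$, the pair $\sigma$ is determined by the signed measure $\sum_i\gamma_i\delta_{s_i}+\sum_jq_j\delta_{t_j}$. We write $\ip\sigma w$ for the integral of $w$ against this measure. Call a measurable scalar or vector function $G$ \emph{admissible} if $\int|G(\sigma)|e^{\ip\sigma W}d\sigma<\infty$ almost surely, and put
\[
\widehat G(w)=\int G(\sigma)e^{\ip\sigma w}\,d\sigma .
\]
We study $\widehat G$ along finite-dimensional sections, as in the stratification method \cite{DLS}.

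\begin{lemma}\label{lem:slice}
Let $\varphi_1,\dots,\varphi_n\in C_c^\infty(0,\infty)$ be linearly independent. Then $W=W^\perp+\zeta\cdot\varphi$, where $\zeta$ is a nondegenerate Gaussian vector in $\R^n$ independent of the process $W^\perp$. If $G$ is admissible, then almost surely $z\mapsto\widehat G(W^\perp+z\cdot\varphi)$ is entire on $\C^n$. Its derivatives are given by absolutely convergent differentiated integrals.
\end{lemma}

\begin{proof}
The spectral density of $W$ is a multiple of $|\omega|^{-1-2H}$. Since $\varphi_a(0)=0$ and the Fourier transform of $\varphi_a$ decays rapidly, $\varphi_a$ lies in the Cameron--Martin space. Thus $\varphi_a(t)=\E\,\xi_aW(t)$ for linearly independent $\xi_a$ in the Gaussian space of $W$. Let $(\zeta_a)$ be the dual basis of their span. Then $W-\zeta\cdot\varphi$ is uncorrelated with every $\xi_a$, and so is independent of $\zeta$.

By Fubini's theorem, for almost every value $w$ of $W^\perp$ the integral $\int|G|e^{\ip{\sigma}{w+z\cdot\varphi}}d\sigma$ is finite for almost all $z\in\R^n$. It is convex in $z$, hence finite for all $z$. The remaining claims hold for every Laplace transform that converges absolutely on $\R^n$.
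\end{proof}

\begin{lemma}\label{lem:zero}
If $G$ is real-valued and admissible, and $\widehat G(W)=0$ with positive probability, then $G=0$ almost everywhere.
\end{lemma}

\begin{proof}
Choose linearly independent $\varphi_1,\varphi_2,\ldots\in C_c^\infty(0,\infty)$ whose span is dense in $C_0(0,\infty)$. The real zeros of a nonzero entire function form a Lebesgue null set. Therefore, by Lemma~\ref{lem:slice}, almost surely on the event $\{\widehat G(W)=0\}$ we have
\[
\widehat G(W+z_1\varphi_1+\dots+z_n\varphi_n)=0\qquad\text{for all $n$ and all } z\in\C^n.
\]
Fix one path $w$ with this property for which $\varrho=G(\sigma)e^{\ip\sigma w}d\sigma$ is a finite signed measure. Taking $z$ imaginary, we see that the image of $\varrho$ under $\sigma\mapsto(\ip\sigma{\varphi_a})_{a\ge1}$ has all finite-dimensional Fourier transforms equal to zero. So this image vanishes. The map is a Borel injection between standard Borel spaces, and thus sends Borel sets to Borel sets. Hence $\varrho=0$.
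\end{proof}

The assumption $H\neq1/2$ enters only through the next lemma. An \emph{exponential polynomial} on $\R^n$ is a finite sum of functions $P(s)e^{\alpha\cdot s}$, with $P$ a complex polynomial and $\alpha\in\C^n$. The elimination step in the proof is a standard device of differential algebra; compare \cite{K}.

\begin{lemma}\label{lem:indep}
Let $\beta>0$ be a non-integer. Let $L_1,\dots,L_r$ be nonconstant, pairwise non-proportional affine functions on $\R^n$ that are positive on an open ball $O$. Suppose that
\[
\sum_{c}P_c\,\exp\Big(\sum_{i=1}^r c_iL_i^\beta\Big)=0\quad\text{on }O,
\]
where $c$ runs over a finite subset of $\R^r$ and the $P_c$ are exponential polynomials. Then every $P_c$ is zero.
\end{lemma}

\begin{proof}
Otherwise there is a relation $\sum_k P_ke^{g_k}=0$ with nonzero polynomials $P_k$ and exponents $g_k=\alpha_k\cdot s+\sum_ic_{ki}L_i^\beta$, where the pairs $(\alpha_k,c_k)$ are distinct. Restrict it to a generic line $s^0+\tau v$ through $O$. The $P_k$ stay nonzero, and distinct $\alpha_k$ give distinct $\alpha_k\cdot v$. The $L_i$ become nonconstant functions of $\tau$, with distinct zeros because they are non-proportional. So we may assume $n=1$.

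Let $\mathcal R$ be the complex algebra of analytic functions on $O$ generated by $1$, $\tau$, $1/L_i$ and $L_i^\beta$. It is closed under differentiation. Among the nontrivial relations $\sum_kf_ke^{g_k}=0$ with $f_k\in\mathcal R$, take one with the fewest nonzero coefficients. It has at least two, say $f_1$ and $f_2$. Put $f_k^*=f_k'+g_k'f_k$. The relation
\[
\sum_k(f_1f_k^*-f_kf_1^*)e^{g_k}=0
\]
is shorter, so all its coefficients vanish. In particular the Wronskian of $f_1e^{g_1}$ and $f_2e^{g_2}$ is zero. Thus
\begin{equation}\label{eq:ratio}
f_2e^{g}=C_1f_1,\qquad g=\alpha\tau+\sum_ic_iL_i^\beta,\qquad C_1\neq0,\quad(\alpha,c)\neq0.
\end{equation}

Continue \eqref{eq:ratio} along a path avoiding the zeros of the $L_i$ to a neighborhood of infinity, and then over the Riemann surface of $\log\tau$ above that neighborhood. There $L_i^\beta=\omega_i\tau^\beta(1+O(1/\tau))$ with $\omega_i\neq0$. Every element of $\mathcal R$ becomes a finite sum of powers $\tau^{k\beta}$ multiplied by functions meromorphic at infinity. Grouping the exponents modulo $\mathbb Z$, we see that a nonzero element is asymptotic, on every ray, to a nonzero multiple of a real power of $\tau$. Therefore $\operatorname{Re}g=O(\log|\tau|)$ on every ray.

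If $c=0$, this contradicts $g=\alpha\tau$ with $\alpha\ne0$. Suppose some $c_i\neq0$. A loop around the zero of $L_i$ multiplies $\omega_i$ by $e^{2\pi\sqrt{-1}\beta}\neq1$ and leaves the other $\omega_j$ unchanged. So the path can be chosen with $\omega:=\sum_jc_j\omega_j\neq0$. Then $g=\alpha\tau+\omega\tau^\beta(1+o(1))$. As $\beta\neq1$, one of the two terms dominates, and $\operatorname{Re}g$ grows like a positive power of $|\tau|$ on a suitable ray. This is again a contradiction.
\end{proof}

\section{Existence of densities}\label{sec:density}

Let $\Psi_1,\dots,\Psi_p:\X\to\R^N$ be bounded linear maps. The observation is
\[
Y=\sum_{j=1}^p\Psi_ju(t_j).
\]
Let $\Sigma'$ be the set of $\mu\in\Sigma$ such that some $\Psi_j$ is nonzero on $E_\mu$. This set is finite when finitely many Fourier coefficients are observed.

\begin{theorem}\label{th:density}
Assume \eqref{eq:A} and $H\neq1/2$. Suppose that $\Sigma'$ is finite or can be listed as a monotone sequence. Then the following are equivalent.
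\begin{enumerate}
\item The vector $(W(t_1),\dots,W(t_p),Y)$ has a density on $\R^{p+N}$.
\item There is no nonzero linear form $\ell$ on $\R^N$ such that $\ell Y$ is almost surely a Borel function of $W(t_1),\dots,W(t_p)$.
\item The spaces $\Psi_je^{t_jD_\mu}V_\mu$, for $j\le p$ and $\mu\in\Sigma$, together span $\R^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\sigma=(S,q)$ put
\[
\kappa(\sigma)=\sum_{(j,\mu):\ \mu\mathbf e_j=q}\Psi_jc_\mu(t_j,S),\qquad
Q(\sigma)=-\tfrac12\E\ip\sigma W^2,\qquad K=\kappa e^{Q}.
\]
The sum has at most one term unless $q=0$. By Proposition~\ref{pr:solution}, $K$ is admissible and $Y=\widehat K(W)$.

Clearly (1) implies (2). If (3) fails, then by \eqref{eq:span} some $\ell\neq0$ annihilates all $\kappa(S,q)$ with $S\neq\emptyset$, and so (2) fails. It remains to derive (1) from (3).

\emph{Step 1: choice of directions.} The vectors $\kappa(S,q)$ with $S\neq\emptyset$ span $\R^N$. To see this, let $\ell$ annihilate them. By \eqref{eq:span}, $\ell$ annihilates $\Psi_je^{t_jD_\mu}V_\mu$ for all $\mu\ne0$. If $0\in\Sigma$, consider $\kappa(S,0)$ with all times of $S$ in $(t_{j-1},t_j)$, where $t_0=0$. Only the terms with index at least $j$ are present. Taking $j=p,p-1,\dots,1$ in turn and using \eqref{eq:span}, we find that $\ell$ annihilates each $\Psi_je^{t_jD_0}V_0$. So $\ell=0$ by (3).

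Choose $\sigma^0_a=(S_a^0,q_a^0)$, $a=1,\dots,N$, with $S_a^0\neq\emptyset$ and
\begin{equation}\label{eq:basis}
\det\big(\kappa(\sigma^0_1),\dots,\kappa(\sigma^0_N)\big)\neq0.
\end{equation}
By continuity we may assume that all the times in these configurations are distinct. Write their union as $\{(s^0_i,\gamma_i)\}_{i\le n}$, with increasing times, and put $q^0=\sum_aq_a^0$. For each $a$ fix the index $i_a$ of one point of $S_a^0$.

Let $O\subset\R^n$ be a small ball around $s^0$, on which the order of the numbers $0$, $s_i$, $t_j$ does not change. Shrinking $O$ if necessary, choose $\varphi_a\in C_c^\infty(0,\infty)$ such that for all $s\in O$ and $j\le p$,
\begin{equation}\label{eq:phi}
\varphi_a(s_{i_a})=1/\gamma_{i_a},\qquad \varphi_a(s_i)=0\ \ (i\neq i_a),\qquad\varphi_a(t_j)=0.
\end{equation}
These functions are linearly independent.

\emph{Step 2: the Jacobian.} By Lemma~\ref{lem:slice}, the derivative of $Y$ in the direction $\varphi_a$ is almost surely the absolutely convergent integral
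\[
\partial_aY=\int\ip S{\varphi_a}K(\sigma)e^{\ip\sigma W}d\sigma .
\]
Expand the determinant of these vectors by multilinearity. Almost every $N$-tuple of configurations has distinct times, and it is then described by its union together with an ordered partition of that union. Hence $\det(\partial_1Y,\dots,\partial_NY)=\widehat J(W)$, where
\[
J(S,q)=\sum\ \prod_{a=1}^N\ip{S_a}{\varphi_a}\ \det\big(K(S_1,q_1),\dots,K(S_N,q_N)\big).
\]
The sum runs over ordered partitions $S=S_1\sqcup\dots\sqcup S_N$ and over vectors $q_1,\dots,q_N$ with sum $q$. The function $J$ is admissible by Hadamard's inequality.

\emph{Step 3: no cancellation.} Take $q=q^0$ and $S=\{(s_i,\gamma_i)\}_{i\le n}$ with $s\in O$. By \eqref{eq:phi},
\begin{equation}\label{eq:J}
J(S,q^0)=\sum\det\big(\kappa(S_1,q_1),\dots,\kappa(S_N,q_N)\big)\,\exp\sum_{a=1}^NQ(S_a,q_a),
\end{equation}
where we keep only the partitions in which the point with index $i_a$ lies in $S_a$ for every $a$. Each determinant is an exponential polynomial of $s\in O$, because the spaces $E_\mu$ are finite-dimensional.

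The sum \eqref{eq:J} has finitely many nonzero terms. Indeed, in such a term $q_a=\mu_a\mathbf e_{j_a}$ with $\mu_a\in\Sigma'$, and $\sum_a\mu_a$ is fixed by $q^0$. This settles the case of finite $\Sigma'$. If $\Sigma'$ is a strictly monotone sequence, the index tuples giving a fixed sum form an antichain in $\mathbb N^N$, which is finite by Dickson's lemma.

For a signed measure $\sum_bx_b\delta_{r_b}$, the covariance of $W$ gives
\[
Q=\frac12\sum_{b<b'}x_bx_{b'}|r_b-r_{b'}|^{2H}-\frac12\Big(\sum_bx_b\Big)\sum_bx_br_b^{2H}.
\]
So, up to an additive constant, each exponent in \eqref{eq:J} is a linear combination of the $2H$-th powers of
\[
s_{i'}-s_i\ \ (i<i'),\qquad |t_j-s_i|,\qquad s_i .
\]
On $O$ these functions are affine, positive and pairwise non-proportional.

The coefficient of $(s_{i'}-s_i)^{2H}$ is $\gamma_i\gamma_{i'}/2\neq0$ if the two points lie in the same block, and is zero otherwise. The coefficients therefore determine the blocks, and the indices $i_a$ determine their labels. The coefficient of $|t_j-s_{i_a}|^{2H}$ is $\gamma_{i_a}(q_a\cdot\mathbf e_j)/2$, so the $q_a$ are determined too. Thus different terms of \eqref{eq:J} have different coefficient vectors.

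By \eqref{eq:basis}, one of the determinants is nonzero at $s^0$. Lemma~\ref{lem:indep} with $\beta=2H$ shows that \eqref{eq:J} is not identically zero on $O$. Being continuous, it is nonzero on a set of positive measure. Lemma~\ref{lem:zero} now gives
\[
\det(\partial_1Y,\dots,\partial_NY)\neq0\quad\text{almost surely.}
\]

\emph{Step 4: conclusion.} Write $W=W^\perp+\zeta\cdot\varphi$ as in Lemma~\ref{lem:slice}. For almost every value $w$ of $W^\perp$, the smooth map $z\mapsto\widehat K(w+z\cdot\varphi)$ on $\R^N$ has nonzero Jacobian almost everywhere. By the inverse function theorem, preimages of null sets under this map are null. So the conditional law of $Y$ given $W^\perp$ has a density. By \eqref{eq:phi}, $W(t_j)=W^\perp(t_j)$, and these values form a nondegenerate Gaussian vector. This proves (1).
\end{proof}

Let $\pi_\mu$ be the orthogonal projection of $E_\mu$ onto $V_\mu$, and put
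\[
b_\mu=u_\mu(0)-\pi_\mu u_\mu(0),\qquad \eta_\mu(t)=\pi_\mu e^{-tD_\mu}u_\mu(t).
\]
By \eqref{eq:solution} and \eqref{eq:span}, for every $H\in(0,1)$,
\begin{equation}\label{eq:split}
u_\mu(t)=e^{tD_\mu}\Big(b_\mu\, e^{\mu W(t)-\mu^2t^{2H}/2}+\eta_\mu(t)\Big).
\end{equation}
The first term is a geometric fractional Brownian motion, as in the diagonalizable case. The second term is as nondegenerate as it can be.

\begin{corollary}\label{cor:split}
Let $H\neq1/2$ and let $F\subset\Sigma$ be finite. Then the variables $W(t_j)$ and $\eta_\mu(t_j)$, $j\le p$, $\mu\in F$, have a joint density on $\R^p\times\big(\bigoplus_{\mu\in F}V_\mu\big)^p$.
\end{corollary}

\begin{proof}
Let $\Psi_jx$ be the vector $(\pi_\mu e^{-t_jD_\mu}x_\mu)_{\mu\in F}$, placed in the $j$-th factor. Condition (3) of Theorem~\ref{th:density} holds.
\end{proof}

\begin{corollary}\label{cor:matrix}
Let $A$ and $M$ be real $n\times n$ matrices, $n\ge2$, with no nontrivial common invariant subspace in $\C^n$, and let $M$ be symmetric. Let
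\[
dU=AU\,dt+MU\,dW^H,\qquad U(0)=I.
\]
If $H\neq1/2$, then $(W(t),U(t))$ has a density on $\R\times\R^{n\times n}$ for every $t>0$.
\end{corollary}

\begin{proof}
Take $\mathbf H=\R^{n\times n}$, with $A$ and $M$ acting on the left. Let $P_\mu$ be the spectral projections of $M$, so that $A_{\mu\lambda}=P_\mu AP_\lambda$, and let $D=\sum_\mu P_\mu AP_\mu$. The complexification of $\bigoplus_\mu V_\mu$ is the span $\mathfrak J$ of all nonempty products of the matrices $A^{(k)}_{\mu\lambda}$, $\mu\neq\lambda$. By Theorem~\ref{th:density}, it suffices to show that $\mathfrak J=\C^{n\times n}$.

The space $\mathfrak A=\mathfrak J+\sum_\mu\C P_\mu$ is a unital algebra containing $M$ and $A-D$. It has $\mathfrak J$ as an ideal, and $[D,\mathfrak A]\subset\mathfrak A$. Conjugation by $e^{sD}$ is an automorphism of $\mathfrak A$, so it preserves the radical $\mathfrak N$ of $\mathfrak A$. Hence $\mathfrak N\C^n$ is invariant under $D$ and $\mathfrak A$, and therefore under $A$ and $M$. It is a proper subspace because $\mathfrak N$ is nilpotent. Thus $\mathfrak N=0$.

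Derivations of a semisimple complex algebra are inner, so $D=D'+D''$, where $D'\in\mathfrak A$ and $D''$ commutes with $\mathfrak A$. Then $D''$ commutes with $A$ and $M$, and is scalar by Schur's lemma. So $A\in\mathfrak A$, and $\mathfrak A=\C^{n\times n}$ by Burnside's theorem. Finally, $\mathfrak J\neq0$, since otherwise $A$ and $M$ would commute and have a common eigenvector. The full matrix algebra is simple, so $\mathfrak J=\mathfrak A$.
\end{proof}

\begin{remark}
Three of the hypotheses cannot be dropped.
\begin{itemize}
\item[(a)] For $H=1/2$, Corollary~\ref{cor:matrix} fails for every pair $A,M$, because
\[
\det U(t)=\exp\big(t\operatorname{tr}(A-M^2/2)+W(t)\operatorname{tr}M\big).
\]
\item[(b)] Jordan blocks in $\cM$ allow nonlinear relations for every $H$. Let $x_0\equiv1$, $x_1(0)=x_2(0)=0$, and
\[
dx_1=-x_1\,dt+x_0\,dW^H,\qquad dx_2=-2x_2\,dt+2x_1\,dW^H.
\]
Then $x_2=x_1^2-\E x_1^2$. Yet no nontrivial linear combination of $x_1(t)$ and $x_2(t)$ is a function of $W(t)$.
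\item[(c)] So does a second noise. The tensor product of two independent solutions in $\R^2$ solves an equation with two noises, and it is a matrix with determinant zero.
\end{itemize}
We do not treat noise operators with continuous or non-real spectrum, or the smoothness of the densities.
\end{remark}

\section{Exact Estimates}\label{sec:exact}

Suppose that $u(0)$ is known and that $u_\mu(t_j)$ is observed for $j\le p$ and for $\mu$ in a finite set $F$. Each unknown parameter ranges over an open interval, on which \eqref{eq:A} is assumed. An \emph{exact estimate} is a Borel function of the observations that equals the parameter almost surely, whatever its value. No closed form is required.

All the negative results rest on one observation.
\begin{itemize}
\item[$(*)$] Suppose that, for uncountably many values of the parameter, the observations equal $\Phi(Z)$, where $\Phi$ is a fixed Borel map and the random vector $Z$ has a density. Then no exact estimate exists.
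\end{itemize}
Indeed, the level sets of an exact estimate composed with $\Phi$ would include uncountably many disjoint sets of positive Lebesgue measure.

\medskip
\noindent{\bf Case 1. The Hurst parameter.} When $b_\mu\neq0$, formula \eqref{eq:split} gives
\begin{equation}\label{eq:v}
v_\mu(t):=\ln\frac{(e^{-tD_\mu}u_\mu(t),b_\mu)}{|b_\mu|^2}=\mu W(t)-\frac12\mu^2t^{2H}.
\end{equation}

\begin{theorem}\label{th:H}
Let $\cA$ be known. An exact estimate of $H$ exists if and only if some observation time $t$ differs from $1$ and $F$ contains distinct nonzero $\mu,\lambda$ with $u_\mu(0)\notin V_\mu$ and $u_\lambda(0)\notin V_\lambda$. In that case
\[
H=\frac1{2\ln t}\,\ln\frac{2\big(\lambda v_\mu(t)-\mu v_\lambda(t)\big)}{\mu\lambda(\lambda-\mu)} .
\]
\end{theorem}

\begin{proof}
The formula follows from \eqref{eq:v}. For the converse, suppose first that at most one nonzero $\mu_*\in F$ has $b_{\mu_*}\neq0$; take $\mu_*=0$ if there is none. Put $w_j=W(t_j)-\mu_*t_j^{2H}/2$. If instead the only observation time is $1$, put $w_1=W(1)$. In either case \eqref{eq:split} expresses the observations through $(w_j,\eta_\mu(t_j))$ by a map that does not involve $H$. For $H\neq1/2$ this vector has a density by Corollary~\ref{cor:split}, so $(*)$ applies.
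\end{proof}

\noindent{\bf Case 2. The drift parameter.} Assume now that $\cM$ has simple eigenvalues $\mu_k$, with unit eigenvectors $h_k$. Put
\[
u_k=(u,h_k),\qquad \rho_k=(\cA_0h_k,h_k),\qquad \nu_k=(\cA_1h_k,h_k).
\]
For $k\neq l$, draw an arrow $k\to l$ if $(\cA_0h_k,h_l)\neq0$ or $(\cA_1h_k,h_l)\neq0$. Call the mode $l$ \emph{coupled} if a chain of one or more arrows leads to it from some $k$ with $u_k(0)\neq0$. Call it \emph{free} if it is not coupled and $u_l(0)\neq0$. By \eqref{eq:solution}, the remaining modes vanish identically, and a free mode satisfies
\begin{equation}\label{eq:free}
\ln\frac{u_k(t)}{u_k(0)}=(\rho_k+\theta\nu_k)t+\mu_kW(t)-\frac12\mu_k^2t^{2H}.
\end{equation}
Let $\boldsymbol\nu$, $\boldsymbol\mu$ and $\boldsymbol\mu^2$ be the vectors $(\nu_k)$, $(\mu_k)$ and $(\mu_k^2)$, indexed by the observed free modes. If there are no such modes, all three vectors are zero.

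\begin{theorem}\label{th:theta}
Let $\cM$ have simple spectrum and let $H\neq1/2$ be known. An exact estimate of $\theta$ exists if and only if $\boldsymbol\nu\notin\R\boldsymbol\mu$. In that case, for any vector $\ell$ with $\ell\cdot\boldsymbol\mu=0$ and $\ell\cdot\boldsymbol\nu=1$, and any observation time $t$,
\[
\theta=\frac1t\sum_k\ell_k\Big(\ln\frac{u_k(t)}{u_k(0)}-\rho_kt+\frac12\mu_k^2t^{2H}\Big).
\]
\end{theorem}

\begin{proof}
The formula follows from \eqref{eq:free}. For the converse, note that for $\theta$ outside a countable set $\Theta_0$, every arrow corresponds to a nonzero entry of $\cA_0+\theta\cA_1$. Then $V_{\mu_k}=\R h_k$ for every coupled mode. By Corollary~\ref{cor:split}, the observed values of the coupled modes have a density jointly with the $W(t_j)$. If $\boldsymbol\nu=c\boldsymbol\mu$, the observed free modes are fixed functions of the variables $W(t_j)+c\theta t_j$, so $(*)$ applies.
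\end{proof}

\noindent{\bf Case 3. Both parameters.}

\begin{theorem}
Let $\cM$ have simple spectrum, and let there be one observation time $T\neq1$. An exact estimate of the pair $(\theta,H)$ exists if and only if $\boldsymbol\mu$, $\boldsymbol\mu^2$ and $\boldsymbol\nu$ are linearly independent.
\end{theorem}

\begin{proof}
If they are independent, the linear system \eqref{eq:free} determines $\theta T$ and $T^{2H}$. Otherwise $a\boldsymbol\mu+b\boldsymbol\mu^2+c\boldsymbol\nu=0$ with $(b,c)\neq0$; here we use that $\boldsymbol\mu=0$ implies $\boldsymbol\mu^2=0$. Fix parameter values $\theta_0\notin\Theta_0$ and $H_0\neq1/2$. For small $\varepsilon$ define $(\theta,H)$ by
\[
\theta T=\theta_0T+c\varepsilon,\qquad T^{2H}=T^{2H_0}-2b\varepsilon .
\]
Along this curve the observed free modes are fixed functions of $W(T)-a\varepsilon$. Uncountably many points of the curve have $\theta\notin\Theta_0$ and $H\ne1/2$. So $(*)$ applies as in the previous proof.
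\end{proof}

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} \emph{Two coupled heat equations.} On the circle $\R/2\pi\mathbb Z$ consider
\begin{align*}
du^1&=(\theta d_1u^1_{xx}+u^2)\,dt+\mu_1u^1\,dW^H,\\
du^2&=(\theta d_2u^2_{xx}+u^1)\,dt+\mu_2u^2\,dW^H,
\end{align*}
where $\theta,d_1,d_2>0$, $d_1\neq d_2$ and $\mu_1\neq\mu_2$. Let $X_k(t)$ be the $2\times2$ matrix whose $i$-th row consists of the coefficients of $\cos kx$ and $\sin kx$ in $u^i(t)$. The matrices $X_1,\dots,X_n$ solve a closed finite-dimensional system of the form \eqref{eq:main}. Assume that their initial values are invertible.

For $H=1/2$, Liouville's formula gives, for $k\neq m$,
\[
\theta=\frac{1}{(d_1+d_2)(m^2-k^2)T}\,\ln\frac{\det X_k(T)\,\det X_m(0)}{\det X_m(T)\,\det X_k(0)} .
\]
This is the estimate of \cite{CL,C} for the heat equation, with determinants in place of Fourier coefficients. It also holds for every $H$ if the integral is pathwise.

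Now take the Wick integral with $H\neq1/2$. The operator $A^{(i)}_{\mu_1\mu_2}$ moves the second row of $X_k$ to the first row and multiplies it by $(\theta k^2(d_1-d_2))^i$. The numbers $\theta k^2(d_1-d_2)$ are distinct, so linear combinations over $i$ isolate each $k$. Products of length one and two in Definition~\ref{def:V} then place either row of $X_k(0)$ in the first row. Hence $V_{\mu_1}=E_{\mu_1}$, and likewise $V_{\mu_2}=E_{\mu_2}$.

By Theorem~\ref{th:density}, the matrices $X_k(t_j)$ have a joint density on $\R^{4np}$. By $(*)$, they give no exact estimate of $\theta$, however large $n$ and $p$ are. So for non-diagonalizable equations the existence of exact estimates depends on the choice of the stochastic integral.

\medskip
\noindent{\bf Example 2.} \emph{Heat equation with a potential.} On $(0,\pi)$, with zero boundary conditions, consider
\[
du=\big(\Delta u+\theta u+a(x)u\big)\,dt+(1-\Delta)^ru\,dW^H,\qquad r\le1/2,\quad r\neq0.
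\]
Assume that the cosine coefficients of the known potential $a$ and the sine coefficients of $u(0)$ are absolutely summable. Here $h_k=\sqrt{2/\pi}\sin kx$, and the eigenvalues $\mu_k=(1+k^2)^r$ are simple and monotone. The first part of \eqref{eq:A} holds because $r\le1/2$. The second follows from $2\cos lx\sin kx=\sin(k+l)x+\sin(k-l)x$.

If $a$ is constant, this is the second example of \cite{C}. Any two modes with nonzero initial values, observed at a time $T\neq1$, determine either parameter when the other is known.

Let $a$ be nonconstant. Then $ah_k$ is not a multiple of $h_k$, so $(ah_k,h_l)\neq0$ for some $l\neq k$. By symmetry $k\to l\to k$. Hence there are no free modes, and $b_{\mu_k}=0$ for all $k$. By Theorems~\ref{th:H} and~\ref{th:theta}, finitely many Fourier coefficients at finitely many times give no exact estimate of $H$. For $H\ne1/2$ they give none of $\theta$. This holds for every such initial condition, however small the potential.

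Suppose in addition that $u_k(0)\neq0$ for all $k$, so that $V_{\mu_k}=\R h_k$ for all $k$. Evaluations at distinct points $x_1,\dots,x_n\in(0,\pi)$ are bounded on $\X$ and linearly independent on sine polynomials. For $H\neq1/2$, Theorem~\ref{th:density} shows that the values $u(t_j,x_i)$ have a joint density on $\R^{np}$. So finitely many point measurements give no exact estimates either.

\end{document}
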